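# Noisy Gradient Flow Selects Solutions By Volume For Deep Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparametrized networks can fit a training set in many ways, and it is not understood which of these fits training selects. The *volume hypothesis* asserts that training returns each classifier with probability proportional to the volume it occupies among the parameters of zero training error. We prove that this holds exactly, in the long-time limit, for gradient flow with isotropic noise on the unregularized logistic loss. Consider a rectified network of any depth whose hidden layers have at least $2n$ units, where $n$ is the sample size. For every initialization and every positive noise level, the direction of the parameters, conditioned on zero training error, converges in total variation to the uniform law on the interpolating directions. For one hidden layer and a finite width depending only on the data, we also determine the limit without conditioning, and show that the probability of a negative margin tends to zero. No weight decay or annealing is used, and the dynamics have no equilibrium distribution.

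## 1 Introduction

Deep classifiers usually have many parameter settings that fit the training set, some of which predict poorly (Zhang et al., 2017). Two explanations have been offered for why training returns good ones. The first credits the optimizer: once it has fitted the data, gradient flow on a homogeneous network converges in direction to a stationary point of the *margin maximization* problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). The second credits the architecture: good classifiers occupy most of the *volume* of the set of solutions, and training merely picks a typical solution (Valle-Pérez et al., 2019; Mingard et al., 2021; Chiang et al., 2023).

We study the second explanation, which has two parts. One is that a random interpolating network generalizes. This part has a theory, through PAC-Bayes bounds (McAllester, 1999; Valle-Pérez et al., 2019) and volume estimates for narrow teachers (Buzaglo et al., 2024). The other is that training samples solutions by volume. It is supported by the experiments of Mingard et al. (2021) and Chiang et al. (2023), while Peleg & Hein (2024) and Alexander et al. (2025) find settings where gradient methods and random sampling differ. To our knowledge it has not been proved for any unregularized gradient method on a nonlinear network of finite width.

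The closest results concern Langevin dynamics. With weight decay, these dynamics converge to a Gibbs posterior (Welling & Teh, 2011; Raginsky et al., 2017), but the Gaussian prior has then been inserted into the objective. Portilheiro et al. (2026) study the function-space limit of such equilibria as the regularization vanishes. Harel et al. (2025) bound the generalization gap along Langevin dynamics in terms of the temperature, and Tsipory et al. (2026) prove convergence of the training loss at finite width.

Without weight decay, the usual route to a limit law is closed. As Dinh et al. (2017) showed, rescaling the layers of a rectified network sweeps out an infinite volume at almost constant loss, so the Gibbs measure cannot be normalized. The parameters may leave every bounded set for good. Noise alone then guarantees neither escape from bad valleys nor forgetting of the initialization.

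We show that homogeneity supplies a replacement for the missing equilibrium. At scale $\sqrt t$, the loss becomes a hard wall around the cone of solutions, and the Gaussian measure restricted by this wall becomes almost invariant. It follows that, at every depth, the volume hypothesis is a consequence of connectedness of the set of solutions. Our results are asymptotic and concern isotropic noise in continuous time. They make no claim about minibatch noise.

## 2 Definitions of volume and noisy training

Fix a training set $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$.

**Definition 1.** A *rectified network* of depth $K\ge2$ is
$$f_\theta(x)=W_K\,\sigma\big(W_{K-1}\cdots\sigma(W_1x)\big),\qquad \sigma(z)=\max(z,0),$$
with scalar output and $\theta=(W_1,\dots,W_K)\in\mathbb R^D$. Its *margins* are $m_i(\theta)=y_if_\theta(x_i)$, and its *solution cone* is
$$\mathcal C=\{\theta:\ m_i(\theta)>0\text{ for all }i\}.$$

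We assume throughout that $\mathcal C\neq\emptyset$. First-layer biases are included by appending a constant coordinate to the inputs. We identify absolutely continuous measures with their densities, and write $\gamma$ for the standard Gaussian on $\mathbb R^D$.

**Definition 2.** The *guess-and-check law* is $\gamma(\cdot\mid\mathcal C)$.

This is the law obtained by drawing Gaussian weights until they fit the data. Under it, $\theta/|\theta|$ is uniform on the part of the unit sphere lying in $\mathcal C$. The classifier $\operatorname{sign}f_\theta$ depends only on this direction.

**Definition 3.** Let $\ell(m)=\log(1+e^{-m})$, let $\beta>0$, and put $V=\beta\sum_i\ell(m_i)$. *Noisy gradient flow* is the diffusion
$$d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt2\,dB_t,$$
started at any time $t_0\ge0$ from any law. It *satisfies the volume hypothesis* if the law of $u_t=\theta_t/\sqrt{2t}$, conditioned on $\theta_t\in\mathcal C$, converges in total variation to $\gamma(\cdot\mid\mathcal C)$.

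Up to a linear change of time, this is gradient flow on the training loss with noise of amplitude $\sqrt{2/\beta}$. We write $R=\sqrt{2t}$, $q_t$ for the law of $u_t$, and $T_{s,t}$ for the transition kernel from $u_s$ to $u_t$.

The margins are homogeneous of degree $K$, and $-1\le m\ell'(m)\le\ell(m)$. Hence, almost everywhere,
$$\theta\cdot\nabla V=K\beta\sum_i m_i\ell'(m_i)\in[-K\beta n,\ KV].\tag{1}$$
The drift is locally bounded, so there is a unique weak solution, and it has a density for $t>t_0$. By (1) and Itô's formula it does not explode, and $\mathbb E|\theta_t|^2=O(t)$ if the initial second moment is finite.

We call an initial law *regular* if it has a bounded density with compact support. Markov kernels contract $L^1$. Every solution is therefore, uniformly over $t\ge t_0+1$, an $L^1$ limit of solutions started from regular laws.

We will use four classical facts.

**(F1)** Let $\mu=e^{-V}d\theta$. The density $g_t$ of $\theta_t$ with respect to $\mu$ evolves under the symmetric Markov semigroup $P_t$ of the Dirichlet form $\int|\nabla g|^2d\mu$. Its generator is $\mathcal A=\Delta-\nabla V\cdot\nabla$ (Fukushima et al., 2011).

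**(F2)** For $1<p<\infty$, $\|\mathcal AP_tg\|_{L^p(\mu)}\le c_p\,t^{-1}\|g\|_{L^p(\mu)}$ (Stein, 1970, Chapter III).

**(F3)** Let $U$ be bounded, open and connected, let $Q\subset U$ be compact, and let $r,\lambda>0$. There is $c>0$ with the following property. For every locally Lipschitz potential $\widetilde V$ with $\lambda\le e^{-\widetilde V}\le1$ on $U$, the diffusion with potential $\widetilde V$, started in $Q$ and killed on leaving $U$, has density at least $c$ on $Q$ at time $r$. This is the heat kernel lower bound given by the parabolic Harnack inequality (Moser, 1964; Saloff-Coste, 2002, Chapter 5). The constant does not depend on $\nabla\widetilde V$.

**(F4)** A nonzero polynomial $P$ of degree at most $K$ satisfies $\gamma(|P|\le\eta)\le c_P\,\eta^{1/K}$ (Carbery & Wright, 2001).

## 3 Properties of the solution cone

By homogeneity, $e^{-V(Ru)}$ has a limit as $R\to\infty$, which we now name.

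**Definition 4.** Let $\omega(m)$ equal $1$, $2^{-\beta}$ or $0$ according as $m$ is positive, zero or negative. Put
$$\pi_t(u)=\gamma(u)e^{-V(Ru)},\qquad \pi(u)=\gamma(u)\prod_i\omega(m_i(u)).$$
These measures are not normalized. Let $\mathcal U$ be the interior of $\{u: m_i(u)\ge0\text{ for all }i\}$.

We have $\mathcal C\subset\mathcal U$, and $\pi=\gamma$ on $\mathcal C$. The cone $\mathcal U$ can be larger than $\mathcal C$, because an example that activates no unit of some layer can have margin zero on an open set. Both cones are semialgebraic. In particular, $\mathcal U$ has finitely many connected components $\mathcal U_1,\dots,\mathcal U_J$, each an open cone, and $\pi$ vanishes almost everywhere outside $\mathcal U$. On $\mathcal U$ we have
$$2^{-n\beta}\le e^{-V}\le1.\tag{2}$$

The first property we need is a form of mode connectivity. The argument follows Venturi et al. (2019), Nguyen (2019) and Kuditipudi et al. (2019), and we include it for our architecture.

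**Theorem 1.** *If every hidden layer has at least $2n$ units, then $\mathcal C$ is connected.*

*Proof.* Let $\theta\in\mathcal C$, and let $H_k$ be the matrix of activations of hidden layer $k$, with one column per example. Choose $n$ rows spanning its row space. Some matrix $W'_{k+1}$ using only these units satisfies $W'_{k+1}H_k=W_{k+1}H_k$. Moving linearly to it changes no preactivation on the training set. Do this in every layer, then shrink the incoming weights of the unused units to zero. This joins $\theta$, within $\mathcal C$, to a network that uses $n$ units per layer.

A used unit can be moved to an unused position without changing the function: copy its incoming weights, transfer its outgoing weights linearly, and erase the original. Given two points of $\mathcal C$, we may thus place one on the first $n$ units of every layer and the other on the next $n$. Starting from the first, switch on the hidden weights of the second, interpolate the output weights linearly, and switch off the first. The margins are convex combinations of positive numbers throughout. ∎

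The cone may have cusps. The second property says that they are mild enough for a Sobolev inequality to hold.

**Theorem 2.** *For every $M>0$ there are $r>1$ and $c$ such that every $\varphi\in H^1(\mathcal C)$ satisfies*
$$\Big(\int_{\mathcal C\cap\{|u|\le M\}}|\varphi|^{2r}\Big)^{1/r}\le c\int_{\mathcal C}\big(\varphi^2+|\nabla\varphi|^2\big).$$

*Proof.* Let $P$ be the product of the nonzero polynomials in a semialgebraic description of $\mathcal C$. A connected subset of $\{P\ne0\}$ is either contained in $\mathcal C$ or disjoint from it.

We use resolution of singularities (Hironaka, 1964; Watanabe, 2009, Chapter 2). Every zero of $P$ has a neighborhood which is the image of an analytic manifold under a proper analytic map $G$ that is a diffeomorphism over $\{P\neq0\}$. Around each point of the manifold there are coordinates in which $P\circ G$ and $\det DG$ are monomials times nowhere vanishing functions.

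By compactness, finitely many closed coordinate cubes have images covering $\{|u|\le M\}$, where we use identity charts away from the zeros of $P$. Split each cube into open orthants. We obtain finitely many injective Lipschitz analytic maps $G:(0,1)^D\to\mathcal C$ whose images cover $\mathcal C\cap\{|u|\le M\}$ up to a null set. For each of them, $|\det DG(z)|$ is comparable to a monomial $\prod_kz_k^{h_k}$ with integers $h_k\ge0$.

For one such map, put $\widetilde\varphi(\xi_1,\dots,\xi_D)=\varphi(G(|\xi_1|,\dots,|\xi_D|))$. Here $\xi_k$ ranges over the unit ball of $\mathbb R^{h_k+1}$ if $h_k\geq1$, and over $(0,1)$ otherwise. The sets $\{\xi_k=0\}$ in this domain have codimension at least two, so they are removable for $H^1$. Polar coordinates then bound the $H^1$ norm of $\widetilde\varphi$ by a constant times $\|\varphi\|_{H^1(\mathcal C)}$. The domain is bounded and convex, so the classical Sobolev inequality bounds $\|\widetilde\varphi\|_{L^{2r}}$ for $r>1$ close enough to $1$. Change variables back and sum over the maps. ∎

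## 4 Deep rectified networks and the volume hypothesis

In this section we determine the long-time law of the parameters on the solution cone, at every depth and width.

**Theorem 3.** *For every $\beta>0$ and every initial law, there is a function $\alpha$, equal to a positive constant $\alpha_j$ on each $\mathcal U_j$, such that*
$$\int_{\mathcal C}|q_t-\alpha\gamma|\longrightarrow0 .$$
*In particular, the probability of zero training error has a positive limit. If $\mathcal C$ is connected, for instance if every hidden layer has at least $2n$ units, then noisy gradient flow satisfies the volume hypothesis.*

On $\mathcal C$, the initialization and the noise level thus survive only through the finitely many numbers $\alpha_j$. We prove the theorem in three steps.

### 4.1 An almost invariant measure

The first step resembles the criterion for inhomogeneous Markov chains whose invariant laws have summable variation (Isaacson & Madsen, 1976). Here the summability comes from homogeneity.

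**Theorem 4.** *There is $c_0$ such that, for all $t\ge s\ge1$,*
$$\|\pi T_{s,t}-\pi\|_1\le\varepsilon(s):=c_0s^{-1/4}.$$

*Proof.* Suppose $\chi(0)=0$ and $0\le\chi(m)\le c/(1+|m|)$. At every point, $m_i$ agrees with one of finitely many polynomials of degree at most $K$. By (F4), $\gamma(0<|m_i|\le R^{-K/2})=O(R^{-1/2})$. Outside this set, $\chi(R^Km_i)\le cR^{-K/2}$. Hence
$$\int\chi\big(m_i(Ru)\big)\gamma(u)\,du=O(t^{-1/4}).\tag{3}$$
Taking $\chi=|e^{-\beta\ell}-\omega|$ gives $\|\pi_t-\pi\|_1=O(t^{-1/4})$.

Let $G_t$ be the density of $\mathcal N(0,2tI)$. In the variable $\theta$, the measure $\pi_t$ is $G_t\mu$. Since $\nabla V$ grows polynomially, $G_t$ lies in the domain of $\mathcal A$, and the heat equation gives
$$(\partial_t-\mathcal A)G_t=\nabla V\cdot\nabla G_t=-\frac{\theta\cdot\nabla V}{2t}\,G_t .$$
By Duhamel's formula and contraction in $L^1(\mu)$,
$$\|\pi_sT_{s,t}-\pi_t\|_1\le\int_s^t\frac1{2\tau}\int|\theta\cdot\nabla V|\,e^{-V}G_\tau\,d\theta\,d\tau .$$
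By (1), $|\theta\cdot\nabla V|e^{-V}\le K\beta\sum_i\chi(m_i)$ with $\chi(m)=|m\ell'(m)|e^{-\beta\ell(m)}$. This function vanishes at zero and decays exponentially in both directions. By (3), the right-hand side above is $O(\int_s^\infty\tau^{-5/4}d\tau)=O(s^{-1/4})$. The triangle inequality concludes the proof. ∎

### 4.2 Inside the cone

**Theorem 5.** *For every initial law, there are constants $\alpha_j>0$ such that $q_t\to\alpha_j\pi$ in $L^1(Q)$ for every compact $Q\subset\mathcal U_j$. Moreover, for all $\lambda>0$ and $t\ge t_0+1$,*
$$\int\min(q_t,\lambda\pi)\le\sum_j\alpha_j\pi(\mathcal U_j)+\lambda\varepsilon(t).\tag{4}$$

*Proof.* Let $\Phi_\lambda(t)=\int\min(q_t,\lambda\pi)\le1$. The measure $\min(q_s,\lambda\pi)T_{s,t}$ lies below both $q_t$ and $\lambda\pi T_{s,t}$. By Theorem 4,
$$\Phi_\lambda(t)\ge\Phi_\lambda(s)-\lambda\varepsilon(s)\qquad(t\ge s).\tag{5}$$
Hence $\Phi_\lambda(t)$ has a limit $\Phi_\lambda(\infty)$.

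*Subsequential limits are locally constant multiples of $\pi$.* Let $Q\subset\mathcal U_j$ be compact with positive volume. The process $r\mapsto\theta_{s+2sr}/\sqrt{2s}$ is the diffusion with potential $V(\sqrt{2s}\,\cdot)$, which satisfies (2) on $\mathcal U_j$. Apply (F3) at time $r=1/2$ to the compact set $Q\cup\sqrt2Q\subset\mathcal U_j$. We obtain $c>0$, independent of $s$, such that $T_{s,2s}(u,\cdot)\ge c\mathbf 1_Q$ for all $u\in Q$.

Put $a_\pm(s)=\int_Q(q_s-\lambda\pi)_\pm$. Both measures $(q_s-\lambda\pi)_\pm T_{s,2s}$ dominate $c\min(a_+,a_-)\mathbf 1_Q$. Therefore (5) improves to
$$\Phi_\lambda(2s)\ge\Phi_\lambda(s)+c\,|Q|\min(a_+(s),a_-(s))-\lambda\varepsilon(s).$$
It follows that $\min(a_+,a_-)\to0$ for every fixed $\lambda$.

Any sequence of times tending to infinity has a subsequence along which $q_s(Q)/\pi(Q)$ converges to some $\alpha_j\geq 0$. If $\alpha_j>0$, take $\lambda=\alpha_j$. Then $a_+-a_-\to0$, so both $a_\pm$ tend to zero, and $q_s\to\alpha_j\pi$ in $L^1(Q)$. If $\alpha_j=0$, this conclusion is immediate. The same argument applies to any larger compact subset of $\mathcal U_j$, and restriction to $Q$ forces the same constant. Thus, along a subsequence, $q_s\to\alpha_j\pi$ in $L^1_{\rm loc}(\mathcal U_j)$ for all $j$.

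*The constants are positive.* Choose a closed ball $E$ and a time $s>t_0+1$ with $\pi(E^c)+\varepsilon(s)\le\pi(Q)/2$. By (F3) on a large ball, $q_s\ge\eta\,\pi\mathbf 1_E$ for some $\eta>0$. Theorem 4 then gives $q_t(Q)\ge\eta\,\pi(Q)/2$ for all $t\ge s$.

*The constants do not depend on the subsequence.* By dominated convergence, each subsequential limit satisfies
$$\Phi_\lambda(\infty)=\sum_j\min(\alpha_j,\lambda)\,\pi(\mathcal U_j)\qquad\text{for all }\lambda>0.\tag{6}$$
So every $\alpha_j$ is a breakpoint of the fixed piecewise linear function $\lambda\mapsto\Phi_\lambda(\infty)$. Only finitely many vectors $(\alpha_j)_j$ can therefore occur.

Choose continuous functions $\psi_j\geq 0$, compactly supported in $\mathcal U_j$, with $\int\psi_j\pi=1$. The vectors that occur are exactly the limit points of the bounded continuous curve $t\mapsto(\mathbb E\psi_j(u_t))_j$. The set of limit points of such a curve is connected, so it is a single point.

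Finally, (4) follows from (5) and (6). ∎

### 4.3 Near the boundary

Theorem 5 still allows a fixed fraction of the runs to have zero training error with a vanishing normalized margin. The next result will exclude this.

**Theorem 6.** *For every initial law, $\int_{\mathcal C}(q_t-t^{1/8}\pi)_+\to0$.*

*Proof.* By $L^1$ approximation, we may assume that the initial law is regular. Then $(q_t)$ is tight, so it suffices to integrate over $\mathcal C_M=\mathcal C\cap\{|u|\le M\}$. Take $r>1$ from Theorem 2, and let $1<p<2$.

For $\eta>0$, the function $(g_t+\eta)^{p-1}-\eta^{p-1}$ is a Lipschitz function of $g_t$ and lies between $0$ and $g_t^{p-1}$. Test $-\mathcal Ag_t$ against it. Hölder's inequality and (F2) give
$$(p-1)\int(g_t+\eta)^{p-2}|\nabla g_t|^2d\mu\le\|\mathcal Ag_t\|_{L^p(\mu)}\|g_t\|_{L^p(\mu)}^{p-1}=O(1/t).$$
Letting $\eta\to0$, we get $\int|\nabla g_t^{p/2}|^2d\mu=O(R^{-2})$. We also have $\int g_t^p\,d\mu=O(1)$.

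Put $\varphi(u)=(R^Dg_t(Ru))^{p/2}$, so that $q_t^p\le\varphi^2$. By (2) and a change of variables,
$$\int_{\mathcal C}(\varphi^2+|\nabla\varphi|^2)=O(R^{D(p-1)}).$$
Theorem 2 now gives $\int_{\mathcal C_M}q_t^{pr}=O(t^{D(p-1)r/2})$. Since $\pi$ is bounded below on $\mathcal C_M$,
$$\int_{\mathcal C_M}q_t\,\mathbf 1\{q_t>t^{1/8}\pi\}=O\big(t^{D(p-1)r/2-(pr-1)/8}\big).$$
The exponent is negative when $p$ is close enough to $1$. ∎

*Proof of Theorem 3.* Take $\alpha$ from Theorem 5, extended by zero outside $\mathcal U$. Let $Q\subset\mathcal U$ be compact. By (4) with $\lambda=t^{1/8}$,
$$\int\min(q_t,t^{1/8}\pi)\le\int\alpha\pi+o(1).$$
The part of the left-hand side over $Q$ tends to $\int_Q\alpha\pi$. The part over $Q^c$ therefore has upper limit at most $\int_{Q^c}\alpha\pi$. Together with Theorem 6, this gives $\limsup_t q_t(\mathcal C\setminus Q)\le\int_{Q^c}\alpha\pi$. Hence
$$\limsup_{t\to\infty}\int_{\mathcal C}|q_t-\alpha\pi|\le2\int_{Q^c}\alpha\pi .$$
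Let $Q$ exhaust $\mathcal U$, and recall that $\pi=\gamma$ on $\mathcal C$. If $\mathcal C$ is connected, it lies in a single $\mathcal U_j$, and the constant $\alpha_j$ cancels upon conditioning. ∎

Connectedness up to relabeling of units is also enough. Suppose that permutations of hidden units act transitively on the components of $\mathcal C$ and preserve the initial law, as they do for the usual random initializations. Then $\alpha$ is invariant under these permutations, and so it is constant on $\mathcal C$.

### 4.4 Generalization

Total variation convergence transfers guarantees for random interpolators to trained networks. We record this for the PAC-Bayes bound used in the volume literature (McAllester, 1999; Valle-Pérez et al., 2019; Buzaglo et al., 2024). Write $\operatorname{err}(\theta)=\mathbb P(yf_\theta(x)\le0)$ for a fresh example $(x,y)$.

**Theorem 7.** *Suppose the examples are i.i.d., $\mathcal C\ne\emptyset$ almost surely, and every hidden layer has at least $2n$ units. Given the sample, let $\hat\theta_t$ have the law of $\theta_t$ conditioned on zero training error. Then, for every $\beta>0$ and $\eta\in(0,1)$,*
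$$\limsup_{t\to\infty}\ \mathbb P\left(\operatorname{err}(\hat\theta_t)>\frac{\log(1/\gamma(\mathcal C))+\log(1/\eta)}{n}\right)\le\eta .$$

*Proof.* By Theorem 3 and dominated convergence over the sample, we may replace $\hat\theta_t$ by $\hat\theta\sim\gamma(\cdot\mid\mathcal C)$. A fixed $\theta$ lies in $\mathcal C$ with probability $(1-\operatorname{err}\theta)^n$. By Fubini's theorem, $\mathbb E[\gamma(\mathcal C)(1-\operatorname{err}\hat\theta)^{-n}]\le1$. Apply Markov's inequality and $z\le-\log(1-z)$. ∎

The bound involves neither the noise level nor the initialization.

## 5 Removing the conditioning

Theorem 3 describes the runs that fit the data. Other runs could follow a thin valley to infinity while misclassifying some example. We now show that this does not happen in a sufficiently wide network with one hidden layer,
$$f_\theta(x)=\sum_{j=1}^Na_j\,\sigma(w_j\cdot x),\qquad D=N(d+1).$$
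In this section the inputs are nonzero and pairwise non-parallel. This holds for distinct inputs with an appended constant coordinate. The labels are arbitrary.

**Theorem 8.** *There is a finite $N_0$, depending only on the training set, such that for every $N\ge N_0$, every $\beta>0$ and every initial law,*
$$\Big\|\,q_t-\frac{\pi}{\pi(\mathbb R^D)}\Big\|_1\longrightarrow0 .$$
*In particular, the probability that some margin is negative tends to zero.*

The limit differs from the guess-and-check law only through ties. Up to a null set, a tie requires an example that activates no unit, so the total variation distance between the two laws is at most $n2^{-N}/\gamma(\mathcal C)$.

This distance is exponentially small in $N$. Indeed, the functions $w\mapsto\sigma(w\cdot x_i)$ have their kinks on distinct hyperplanes and so are linearly independent. Under $\gamma$, the vector $(m_i/\sqrt N)_i$ therefore tends to a nondegenerate Gaussian, and $\gamma(\mathcal C)$ has a positive limit as $N\to\infty$.

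The proof compares two quantities. The Fisher information of $q_t$ relative to $\pi_t$ is bounded, on average, independently of the width. Staying in a bad valley, on the other hand, requires a fixed amount of Fisher information from every block of units.

### 5.1 Fisher information

Let $S=\nabla\log g_t(\theta_t)$, and put
$$Z=RS+u_t=\nabla\log(q_t/\pi_t)(u_t),\qquad I(t)=\mathbb E|Z|^2,\qquad X(t)=\mathbb E|u_t|^2 .$$

**Theorem 9.** *For a regular initial law, $\mathbb EV(\theta_t)=O(\log t)$, and there are arbitrarily large times at which*
$$\frac{I(t)}{4n}+\frac{X(t)}{D}\le3 .$$

*Proof.* We start from the classical dissipation of entropy. For $\eta>0$, let $H_\eta(g)=(g+\eta)\log(1+g/\eta)-g$. By (F1),
$$\frac{d}{dt}\int H_\eta(g_t)\,d\mu=-\int\frac{|\nabla g_t|^2}{g_t+\eta}\,d\mu .$$
The difference $H_\eta(g)-g\log(g+\eta)+g\log\eta$ lies in $[-g,0]$. Integrating up to time $\tau$ and letting $\eta\to0$ therefore gives
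$$\int_{t_0}^\tau\mathbb E|S|^2dt\le O(1)-\mathbb E\log g_\tau(\theta_\tau).$$
The relative entropy of the law of $\theta_\tau$ with respect to $\mathcal N(0,2\tau I)$ is nonnegative, and $\mathbb E|\theta_\tau|^2=O(\tau)$. Hence $\mathbb E\log g_\tau(\theta_\tau)\ge\mathbb EV(\theta_\tau)-\frac D2\log\tau-O(1)$, and
$$\int_{t_0}^\tau\mathbb E|S|^2dt+\mathbb EV(\theta_\tau)\le\frac D2\log\tau+O(1).\tag{7}$$
This proves the first claim.

Write $\langle h\rangle=\frac1{\log\tau}\int_{t_0+1}^\tau h(t)\,\frac{dt}t$ and $Y(t)=\mathbb E[\theta_t\cdot\nabla V(\theta_t)]$. The function $Y$ is finite by (1) and (7). Itô's formula gives $tX'=D-Y-X$. As $X$ is bounded,
$$\langle X\rangle+\langle Y\rangle=D+o(1).\tag{8}$$
The Lebesgue density of $\theta_t$ has logarithmic gradient $S-\nabla V$. For almost every $t$ we have $\mathbb E|S|^2<\infty$, and integration by parts gives $\mathbb E[\theta_t\cdot S]=Y-D$. Thus
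$$I=2t\,\mathbb E|S|^2+2(Y-D)+X.$$
By (7), the first term has average at most $D+o(1)$. With (8), this yields
$$\langle I\rangle\le\langle Y\rangle+o(1).\tag{9}$$
Since $I\ge0$, (8) and (9) also give $\langle X\rangle\le D+o(1)$.

It remains to bound $Y$. The loss is invariant under the rescaling $(a,w)\mapsto(\kappa a,w/\kappa)$, $\kappa>0$, of Dinh et al. (2017). Differentiating in $\kappa$ gives $\theta\cdot\nabla V=2\,a\cdot\nabla_aV$.

Let $\Pi=\Pi(w)$ be the orthogonal projection of $\mathbb R^N$ onto the span of the $n$ feature vectors $(\sigma(w_j\cdot x_i))_{j\le N}$. This span contains $\nabla_aV$. Integrating by parts in $a$, with $w$ fixed, gives
$$\tfrac12Y=\mathbb E[\Pi a\cdot\nabla_aV]=\mathbb E\operatorname{tr}\Pi+\mathbb E[\Pi a\cdot S_a].$$
With $\xi=\Pi a/R$, we have $\Pi a\cdot S_a=\xi\cdot Z_a-|\xi|^2\le|Z|^2/4$. Hence $Y\le2n+I/2$, and (9) gives $\langle I\rangle\le4n+o(1)$.

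The average of $I/(4n)+X/D$ is therefore at most $2+o(1)$, which proves the second claim. ∎

### 5.2 Raising all margins

Consider a block of $b=2^n(n+2)(d+1)$ units with parameters $z=(a_j,w_j)_{j\le b}$, and write $m_i(z)$ for its contribution to the margins. We show that the block can raise every margin from any starting point, without ever lowering one and without collapsing volume. As in Pilanci & Ergen (2020), we use the fact that a unit is linear in $a_jw_j$ when its activation pattern is fixed.

**Theorem 10.** *For every $M>0$ there are $\Lambda\ge1$, $\delta>0$ and a measurable family of maps $\Psi_s:\{|z|\le M\}\to\mathbb R^{b(d+1)}$, $s\in[0,1]$, such that:*

1. *$\Psi_0(z)=z$, and $s\mapsto\Psi_s(z)$ is $\Lambda$-Lipschitz;*
2. *the image of Lebesgue measure under each $\Psi_s$ is at most $\Lambda$ times Lebesgue measure;*
3. *$m_i(\Psi_sz)\ge m_i(z)$ and $m_i(\Psi_1z)\ge m_i(z)+\delta$ for all $i$, $s$ and $z$.*

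*Proof.* The hyperplanes $x_i^\perp$ cut $\mathbb R^d$ into at most $2^n$ closed convex cones with nonempty interior. One of them, $\Gamma$, contains $(n+2)(d+1)$ of the $w_j$. Choose $\zeta_i\in\{x_i,-x_i\}$ with $\zeta_i\cdot v\le0$ on $\Gamma$. Then $\sigma(v\cdot x_i)-\sigma(\zeta_i\cdot v)$ is linear in $v$ on all of $\mathbb R^d$.

Fix $e$ in the interior of $\Gamma$. Since the hyperplanes are distinct, a segment from $e$ to a generic point near $-e$ crosses all of them, one at a time. Number the examples in the order of crossing. Let $p_i$ be a point of the segment just after the $i$th crossing. Then $\zeta_i\cdot p_i>0$, while $\zeta_k\cdot p<0$ for all $p\in[e,p_i]$ and $k>i$. We make four moves.

*First move.* Split the selected units into $n+2$ groups of $d+1$. Assign the sign $y_i$ to group $i\le n$, and the signs $+1$ and $-1$ to the last two groups. In each group choose coefficients $c_j$, measurably in $w$, such that $\sum c_jw_j=0$, $\max|c_j|=1$, and some $c_j$ equals the assigned sign. Move $a_j$ linearly to $a_j+(M+1)c_j$. The margins do not change, because $\sigma(v\cdot x_i)$ is linear on $\Gamma$.

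Each group now contains a unit with $|a_j|\ge1$ and with the assigned sign. Denote the vectors $|a_j|w_j$ of these $n+2$ units by $v_1,\dots,v_n,v_+,v_-$, and their current values by a superscript $0$. These values lie in $\Gamma$ and have norm at most $M(2M+1)$. From now on, only the incoming weights of these units move.

*Second move.* Translate $v_+$ and $v_-$ together by $\rho e$. The margins again do not change. During the remaining moves, we maintain
$$v_+=v_+^0+\rho e-\sum_iy_i(v_i-v_i^0).$$
The displacements of the $v_i$ will be bounded independently of $\rho$, so we can fix $\rho$ large enough that $v_+$ stays in $\Gamma$. The linear parts then cancel, and the total change in the $k$th margin is
$$\Delta_k=y_k\sum_{i=1}^ny_i\,\sigma(\zeta_k\cdot v_i).$$

*Third move.* For constants $1\geq\lambda_1>\dots>\lambda_n>\eta>0$ chosen below, move each $v_i$ linearly to $\lambda_ie+\eta v_i^0$. It stays in $\Gamma$, so every $\Delta_k$ remains zero.

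*Fourth move.* For $i=1,\dots,n$ in turn, set $v_i=\lambda_ip+\eta v_i^0$ and let $p$ run from $e$ to $p_i$.

Take $\eta$ small compared with $\lambda_n$, and consider the terms of $\Delta_k$. Those with $i<k$ vanish throughout. The term $i=k$ is always nonnegative, and it is at least $\lambda_k\,\zeta_k\cdot p_k/2$ once unit $k$ has moved. Those with $i>k$ vanish until then, and are $O(\lambda_i)$ afterwards. If each ratio $\lambda_{k+1}/\lambda_k$ is small enough, then $\Delta_k\ge0$ throughout and $\Delta_k\ge\lambda_k\,\zeta_k\cdot p_k/4$ at the end. There are finitely many cones $\Gamma$, so this proves property 3.

Property 1 holds because all displacements are bounded and $|a_j|\ge1$ for the units that move.

For property 2, the discrete choices above partition the ball into finitely many measurable sets. On each of them, the first move is a translation in $a$ for fixed $w$, and so preserves volume. At every later time it is followed by a map that fixes $a$ and is affine and block triangular in $w$, with determinant at least $\eta^{nd}$. Apply Fubini's theorem and sum over the partition. ∎

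Taking $z=0$ shows in particular that $\mathcal C\ne\emptyset$ when $N\ge b$.

### 5.3 Global convergence

We now use these paths as in the canonical path method of Jerrum & Sinclair (1989).

*Proof of Theorem 8.* Apply Theorem 10 with $M^2=24b(d+1)$, and set
$$\Lambda'=2\Lambda^3e^{(M+\Lambda)^2/2},\qquad N_0=b\,\lceil48n\Lambda'\rceil .$$
These constants depend only on the training set. For $N\ge N_0$, the cone $\mathcal U$ is connected (Appendix A), so Theorem 5 provides a single constant $\alpha$. Define the compact set
$$Q=\{u:\ |u|\le\sqrt{24D}+\Lambda,\ \min_im_i(u)\ge\delta/2\}\subset\mathcal C.$$
We first show that, for every initial law and starting time,
$$\lim_{t\to\infty}q_t(Q)\ge\frac1{4\Lambda'}.\tag{10}$$
The limit exists by Theorem 5. By approximation, we may take the initial law to be regular.

Let $t$ be a large time given by Theorem 9, and form $k=\lfloor N/b\rfloor$ disjoint blocks of units. For at least one block, with coordinates $z$ within $u_t$, we have
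$$I_z:=\mathbb E|Z_z|^2\le\frac{12n}{k}\le\frac1{4\Lambda'},\qquad \mathbb E|z|^2\le\frac{3D}{k}\le6b(d+1).$$
Let
$$E=\{u:\ |z|\le M,\ |u|^2\le24D,\ \min_im_i(u)\ge-\delta/2\}.$$
By Markov's inequality, the first two conditions fail with probability at most $1/4$ and $1/8$. Failure of the third implies $V(\theta_t)\ge\beta\delta t$, which has probability $O(t^{-1}\log t)$. So $q_t(E)\ge1/2$.

Let $\Psi_s$ act on the chosen block and fix the other coordinates. Then $\Psi_1(E)\subset Q$. Margins never fall below their initial values along the paths, and $|\Psi_sz|\le M+\Lambda$. Hence
$$\pi_t(u)\le e^{(M+\Lambda)^2/2}\,\pi_t(\Psi_su)\qquad(u\in E).$$
For smooth $\varphi$, the Cauchy–Schwarz inequality gives
$$\varphi(u)^2\le2\varphi(\Psi_1u)^2+2\Lambda^2\int_0^1|\nabla_z\varphi(\Psi_su)|^2ds .$$
Multiply by $\pi_t(u)$, integrate over $E$, and use property 2 of Theorem 10. This yields
$$\int_E\varphi^2\pi_t\le\Lambda'\Big(\int_Q\varphi^2\pi_t+\int_{|u|\le\sqrt{24D}+\Lambda}|\nabla_z\varphi|^2\pi_t\Big).$$
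By density, the inequality holds for all $\varphi\in H^1_{\rm loc}$. Take $\varphi=\sqrt{q_t/\pi_t}$, for which $\int|\nabla_z\varphi|^2\pi_t=I_z/4$. We get $1/2\le\Lambda'q_t(Q)+1/4$, which proves (10).

It remains to show that the missing mass $\kappa=1-\alpha\,\pi(\mathbb R^D)$ is zero. Write $q_s=\min(q_s,\alpha\pi)+r_s$. By Theorem 5 and dominated convergence,
$$\eta(s):=\|\min(q_s,\alpha\pi)-\alpha\pi\|_1\to0 .$$
In particular $\kappa\ge0$. The remainder $r_s$ is nonnegative and has mass at least $\kappa$. By Theorem 4,
$$q_t(Q)\ge\alpha\pi(Q)-\eta(s)-\alpha\varepsilon(s)+(r_sT_{s,t})(Q).$$
Suppose $\kappa>0$, and let $t\to\infty$. The left-hand side tends to $\alpha\pi(Q)$. Applying (10) to the process started at time $s$ from the normalization of $r_s$, we obtain
$$\frac{\kappa}{4\Lambda'}\le\eta(s)+\alpha\varepsilon(s).$$
This is false for large $s$. So $\kappa=0$, and $\|q_s-\alpha\pi\|_1=2\eta(s)\to0$. ∎

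## 6 Discussion

The agreement between trained networks and random interpolators has mostly been regarded as an empirical approximation. For noisy gradient flow it is an exact limit theorem, valid at finite width and at every depth. The Gaussian prior in the limit comes from the accumulated noise, and it is the same whatever the initialization. The limits of long time and small noise therefore behave very differently. Without noise, the direction approaches a stationary point of the margin problem. With any positive noise, the normalized margin of a successful run is eventually distributed like that of a random interpolator.

Several questions remain. We give no rate of convergence, and the threshold $N_0$ in Theorem 8 is far larger than the $2n$ of Theorem 3. With two or more hidden layers, we have shown that the probability of fitting the data has a positive limit, but we have not identified that limit. Finally, minibatch noise fades as the loss vanishes, and biases beyond the first layer break homogeneity, so both lie outside our analysis.

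## Appendix A. Connectedness in the presence of ties

**Theorem 11.** *In the setting of Section 5, if $N\ge2n$ and $\mathcal C\ne\emptyset$, then $\mathcal U$ is connected.*

*Proof.* By Theorem 1, it suffices to join every $u\in\mathcal U$ to $\mathcal C$ within $\mathcal U$. As $\mathcal U$ is open, we may assume that $w_j\cdot x_i\ne0$ for all $i$ and $j$.

Call example $i$ *silent* if $w_j\cdot x_i<0$ for all $j$. Every other example has a positive margin, since otherwise a small change in the output weight of an active unit would make its margin negative. Conversely, a point at which every example is silent or has a positive margin lies in $\mathcal U$.

Suppose some example is silent. Since $N>n$, we can move $a$ orthogonally to the feature vectors until some $a_j$ is zero. This changes no margin. Take a segment from $w_j$ to a generic point near $-w_j$, so that it crosses the hyperplanes $x_i^\perp$ one at a time. Let $i$ be the first silent example whose hyperplane it crosses. Move $a_j$ to $\eta y_i$, and then move $w_j$ along the segment to just beyond $x_i^\perp$.

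For small $\eta>0$, the positive margins stay positive. The other silent examples stay silent. While $w_j$ moves, all other units are strictly inactive on $x_i$, so $m_i=y_ia_j\sigma(w_j\cdot x_i)\ge0$ on a neighborhood of the path. The path therefore lies in $\mathcal U$, and it ends with one fewer silent example. Repeating the construction reaches $\mathcal C$. ∎
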